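# When Does Sketching Preserve the Frank-Wolfe Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the matrix returned by a sketched Frank-Wolfe method with approximate oracle has objective error $O(1/N)$ after $N$ steps. For least squares over a nuclear norm ball with active constraint, this holds for every admissible oracle exactly when the target rank of the sketch reaches the *dual rank* of the problem, which can far exceed the rank of the solution. Below that threshold we find the exact worst-case exponent of each instance. For matrix completion with a unique rank one solution, the slower rate is always $N^{-1/2}$. With a unique rank two solution of size $3J+3$, it can be $N^{-1/3^J}$.

**AMS subject classifications.** 90C06, 90C22, 90C25.

## 1 Introduction

This paper studies the interaction of two devices for scaling up Frank-Wolfe: solving the linear subproblem approximately, and storing only a sketch of the iterate. Ding and Udell [3] combine them with variance reduced gradients in an algorithm called $\widetilde{\mathrm{SSVRF}}$. Its iterates converge in objective value at rate $O(1/N)$. The user, however, receives a low rank reconstruction of the last iterate. We ask how fast the objective converges at that reconstruction.

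Consider the problem

$$
\begin{array}{ll}\text{minimize}& f(X)=\frac1{2d}\|\mathcal AX-b\|^2\\ \text{subject to}& X\in\Omega=\{X\in\mathbf R^{m\times n}:\|X\|_*\le\alpha\},\end{array}\tag{1}
$$

where $\mathcal A:\mathbf R^{m\times n}\to\mathbf R^d$ is linear and $\alpha>0$. Matrix completion is the case where $\mathcal A$ samples entries. We assume throughout that the constraint is active, meaning that every solution has nuclear norm $\alpha$. Let $L$ bound the smoothness constants of the terms $\frac12((\mathcal AX)_i-b_i)^2$, and put $D=2\alpha$.

> **Algorithm 1** Sketched Frank-Wolfe with approximate oracle
>
> **Input:** $W_0\in\Omega$, a target rank $r\geq1$, and $\delta>0$. Set $\gamma_k=\frac2{k+1}$ and $\epsilon_k=\frac{LD^2}2\gamma_k\delta$.
>
> **For** $k=1,\dots,N$:
> 1. Form an estimate $G_k$ of $\nabla f(W_{k-1})$.
> 2. Find unit vectors $u_k,v_k$ with $\alpha u_k^TG_kv_k\le-\alpha\|G_k\|+\epsilon_k$.
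> 3. Set $W_k=(1-\gamma_k)W_{k-1}+\gamma_k\alpha u_kv_k^T$, storing only $\mathcal AW_k$ and the sketch of $W_k$.
>
> **Output:** the reconstruction $\hat W_N$ defined in (3).

We require only that, for a constant $C_0$ independent of $k$ and $N$,

$$
\mathbf E\|G_k-\nabla f(W_{k-1})\|_F\le C_0/(k+1).\tag{2}
$$

Exact gradients qualify. The proof of [3, Theorem 2] verifies (2), with $C_0=LD(1+\delta)$, for every epoch of the variance reduced method and for its stable variant. An oracle is *admissible* if it carries out step 2 independently of the test matrices below.

**Sketching.** Draw independent standard normal test matrices $\Psi\in\mathbf R^{n\times(2r+1)}$ and $\Phi\in\mathbf R^{(4r+3)\times m}$. The sketch of $X$ is $(X\Psi,\Phi X)$. With $Q$ an orthonormal basis for the range of $X\Psi$, set

$$
\tilde X=Q(\Phi Q)^\dagger\Phi X,\qquad \hat X=[\tilde X]_r.\tag{3}
$$

**Dual Rank.** Fix a solution $X^\star$. The vector $\mathcal AX^\star$ and the number $\lambda=\|\nabla f(X^\star)\|$ do not depend on this choice.

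- If $\lambda>0$, the only *certificate* is $Y=-\nabla f(X^\star)/\lambda$. Put $q=1$.
- If $\lambda=0$, a *certificate* is any $Y\in\operatorname{range}\mathcal A^*$ with $\|Y\|=1$ and $\langle Y,X^\star\rangle=\alpha$. One exists because $X^\star$ minimizes $\|X\|_*$ subject to $\mathcal AX=\mathcal AX^\star$. Put $q=2$.

The *dual rank* $r_{\rm d}$ is the least multiplicity of the singular value $1$ among certificates. It is at least the rank of every solution. For a unique solution, equality is the usual strict complementarity condition.

We will prove the following.

1. An oracle that returns a uniformly random acceptable answer pushes the iterates as far from rank $r$ as an $O(1/N)$ objective error permits, up to a constant factor and an additive $O(N^{-1/q})$.
2. The output keeps the $O(1/N)$ rate for all admissible oracles if and only if $r\ge r_{\rm d}$. Otherwise the worst-case error is of exact order $N^{-p}$, where $p<1$ is determined by the sublevel sets of $f$.
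3. For matrix completion with a unique solution of rank $r<r_{\rm d}$, we have $p=1/2$ when $r=1$. When $r=2$, the exponent can be exponentially small in the dimension.

The closest earlier results are those of Yurtsever et al. [15] and their extension in [3, Theorems 7 and 8]. They prove convergence of the reconstruction when all solutions have rank at most $r$, and an upper bound on its distance to the solution under an assumed growth condition. The multiplicity of the top singular value of $\nabla f(X^\star)$ appears in Garber's analysis of low rank projected gradient steps [6], and the sufficiency half of item 2 adapts the approximate complementarity argument of [4]. Our contribution is necessity, together with the exact exponents.

Sections 2, 3 and 4 treat the three items in order.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[X]_r$ for a rank $r$ truncated singular value decomposition, $|X|=(X^TX)^{1/2}$, and $\tau_r(X)=\sum_{i>r}\sigma_i(X)$. Thus $\tau_r(X)=\tau_r(|X|)$ is the nuclear norm distance from $X$ to the matrices of rank at most $r$. For an $n\times n$ matrix $M\succeq0$ and $r\le n$, Ky Fan's principle states that

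$$
\tau_r(M)=\min\{\langle B,M\rangle:0\preceq B\preceq I,\ \operatorname{tr}B=n-r\}.\tag{4}
$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance (including its dimensions), $r$, $\delta$ and $C_0$. They never depend on $N$.

Fix a certificate $Y$ attaining $r_{\rm d}$, and define

$$
\operatorname{gap}(X)=f(X)-f(X^\star),\qquad \Delta(X)=\alpha-\langle Y,X\rangle,\qquad \eta(X)=\|\mathcal A(X-X^\star)\|.
$$

We have $\Delta\ge0$ on $\Omega$, and $|\Delta|\le C\eta$ everywhere because $Y\in\operatorname{range}\mathcal A^*$. Expanding the square gives, for every matrix $X$,

$$
\operatorname{gap}(X)=\lambda\Delta(X)+\frac{\eta(X)^2}{2d},\qquad\text{so}\qquad \Delta(X)^q\le C\operatorname{gap}(X)\ \text{ if }\Delta(X)\ge0.\tag{5}
$$

Finally, let
$$
\omega(\varepsilon)=\max\{\tau_r(X):X\in\Omega,\ \operatorname{gap}(X)\le\varepsilon\}.
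$$

## 2 Frank-Wolfe with a Random Approximate Oracle

Jaggi [8] showed that the tolerance in step 2 costs only a constant factor in objective value. In this section we measure its effect on the singular values of the iterate.

Given $G$ and $\epsilon>0$, call a unit vector $v$ *acceptable* if $\alpha\|Gv\|\ge\alpha\|G\|-\epsilon$. The *uniform oracle* draws $v$ uniformly from the acceptable part of the sphere and returns $u=-Gv/\|Gv\|$, or any unit $u$ if $Gv=0$. It is admissible and uses no knowledge of the solution.

**Theorem 1.** *Let $r<n$. With the uniform oracle, Algorithm 1 satisfies*
$$
\mathbf E\,\tau_r(W_N)\ge c\,\omega(1/N)-CN^{-1/q}.
$$

Put $\pi_k=\frac{2k}{N(N+1)}$, so that $W_N=\alpha\sum_{k=1}^N\pi_ku_kv_k^T$. We begin with the standard descent argument, retaining a term that is usually dropped.

**Lemma 1.** *Fix $X\in\Omega$ and let $s_k=\langle G_k,X\rangle+\alpha\|G_k\|\ge0$. For every admissible oracle,*
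$$
\mathbf E\operatorname{gap}(W_N)+\sum_k\pi_k\mathbf Es_k\le\operatorname{gap}(X)+C/N.
$$
*In particular, $\mathbf E\operatorname{gap}(W_N)\le C/N$.*

*Proof.* Step 2 gives $\langle G_k,\alpha u_kv_k^T-X\rangle\le\epsilon_k-s_k$. By smoothness and convexity,
$$
f(W_k)\le(1-\gamma_k)f(W_{k-1})+\gamma_k\Big(f(X)-s_k+\epsilon_k+D\|G_k-\nabla f(W_{k-1})\|_F+\tfrac{LD^2}2\gamma_k\Big).
$$
By (2), the last three terms in the bracket have total expectation at most $C/(k+1)$. Multiply by $k(k+1)/2$, sum over $k$, and divide by $N(N+1)/2$. ∎

The main ingredient is that the second moment of the oracle's answer dominates every feasible matrix that does well on the linear subproblem.

**Lemma 2.** *Let $v$ be drawn by the uniform oracle. For $X\in\Omega$ and $s=\langle G,X\rangle+\alpha\|G\|$,*
$$
\alpha\,\mathbf E[vv^T]\succeq c_n\frac{\epsilon}{\epsilon+s}|X|,
$$
*where $c_n>0$ depends only on $n$.*

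*Proof.* Work in an orthonormal basis in which $G^TG=\operatorname{diag}(g_i^2)$, with $g_1\ge\dots\ge g_n\ge0$. Set
$$
\bar\epsilon=\frac\epsilon\alpha,\qquad \psi(x)=\sum_i(g_1-g_i)x_i^2,\qquad a_i=\Big(\frac{\bar\epsilon}{\bar\epsilon+g_1-g_i}\Big)^{1/2},\qquad\Lambda=\operatorname{diag}(a_i^2).
$$
For a unit vector $w$, we have $g_1^2-\|Gw\|^2\ge g_1\psi(w)$ and $\|Gw\|\ge\sum_i g_iw_i^2$. Therefore
$$
\tfrac12\psi(w)\le g_1-\|Gw\|\le\psi(w),\qquad w^T\Lambda^{-1}w=1+\psi(w)/\bar\epsilon.\tag{6}
$$

We first bound $\mathbf E[vv^T]$ below by a multiple of $\Lambda$. Write $v=x/\|x\|$, where $x$ is uniform on the set $\mathcal K$ of points in the unit ball with acceptable direction. By (6), $\mathcal K\subset\prod_i[-2a_i,2a_i]$. On the other hand, $\mathcal K$ contains the box
$$
\tfrac12\le x_1\le\tfrac34,\qquad \frac{a_i}{4\sqrt n}\le x_i\le\frac{a_i}{2\sqrt n}\quad(i\ge2),
$$
since its points satisfy $\|x\|<1$ and $\psi(x)\le\bar\epsilon/4\le\bar\epsilon\|x\|^2$. This box has probability at least $(16\sqrt n)^{-n}$, and on it $v_i^2\ge a_i^2/(16n)$ for all $i$. By sign symmetry, $\mathbf E[vv^T]$ is diagonal. Hence $\mathbf E[vv^T]\succeq2c_n\Lambda$ for some $c_n>0$.

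Now let $X=\sum_i\sigma_iz_iw_i^T$ be a singular value decomposition. Cauchy-Schwarz and (6) give
$$
w_iw_i^T\preceq(w_i^T\Lambda^{-1}w_i)\Lambda\preceq\big(1+2(g_1+z_i^TGw_i)/\bar\epsilon\big)\Lambda .
$$
Summing with weights $\sigma_i$ yields $|X|\preceq\alpha(1+2s/\epsilon)\Lambda$, and the lemma follows. ∎

The next lemma limits cancellation among the rank one updates.

**Lemma 3.** *Let $r<n$, and let $(W,M)$ belong to $\mathcal Z=\operatorname{conv}\{(\alpha uv^T,\alpha vv^T):\|u\|=\|v\|=1\}$. Then*
$$
\tau_r(M)\le2\tau_r(W)+2\Delta(W).
$$

*Proof.* Choose an orthogonal projection $\Pi$ of rank $n-r$ with $\|W\Pi\|_*=\tau_r(W)$. For unit vectors $u,v$,
$$
\|\Pi v\|^2\le2\langle\Pi v,Y^Tu\rangle+\|v-Y^Tu\|^2\le2u^TY\Pi v+2(1-u^TYv).
$$
Taking convex combinations gives $\langle\Pi,M\rangle\le2\langle Y,W\Pi\rangle+2\Delta(W)$. Apply (4) and $\|Y\|=1$. ∎

*Proof of Theorem 1.* Choose $X$ attaining $\omega(1/N)$, and define $s_k$ as in Lemma 1. Let $B_k=(k/N)v_kv_k^T$, and let $\bar B_k$ be its conditional expectation given the history up to and including $G_k$.

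We use Lieb's inequality in the form [13, Corollary 3.3]: for a fixed symmetric $H$ and a bounded random symmetric $Z$,
$$
\mathbf E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbf Ee^Z}.
$$
Since $0\preceq B_k\preceq I$, we have $e^{-B_k}\preceq I-B_k/2$. The logarithm of its conditional expectation is thus at most $-\bar B_k/2$. Applying Lieb's inequality conditionally for $k=N,\dots,1$ gives
$$
\mathbf E\operatorname{tr}\exp\sum_k(\bar B_k/2-B_k)\le n.
$$
Let $\xi$ be the positive part of the largest eigenvalue of this sum. Then $\mathbf E\xi\le n$. By Lemma 2,
$$
M:=\alpha\sum_k\pi_kv_kv_k^T\succeq\frac{c_n}2S\,|X|-\frac{2\alpha\xi}{N+1}I,\qquad\text{where } S=\sum_k\pi_k\frac{\epsilon_k}{\epsilon_k+s_k}.
$$
Since $\epsilon_k\ge\epsilon_N$, Jensen's inequality and Lemma 1 give
$$
\mathbf ES\ge\frac{\epsilon_N}{\epsilon_N+\sum_k\pi_k\mathbf Es_k}\ge c.
$$
Monotonicity of eigenvalues now yields $\mathbf E\tau_r(M)\ge c\,\omega(1/N)-C/N$. Finally, $\mathbf E\Delta(W_N)\le CN^{-1/q}$ by (5) and Lemma 1. Apply Lemma 3 to $(W_N,M)$. ∎

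## 3 Theoretical Guarantees for the Sketched Output

### 3.1 Threshold and exact rate

Suppose $r<\min(m,n)$. Then $\omega$ is positive for $\varepsilon>0$, bounded, and semialgebraic. Its Puiseux expansion at zero gives a rational number $\theta\ge0$ with
$$
\omega(\varepsilon)=\Theta(\varepsilon^\theta)\quad(\varepsilon\downarrow0),\qquad\text{and hence}\qquad\tau_r\le C\operatorname{gap}^\theta\ \text{ on }\Omega,\tag{7}
$$
where $0^0=1$. Set $p=q\theta$. By compactness, $p>0$ exactly when every solution has rank at most $r$.

**Theorem 2.**

1. *If $r\ge r_{\rm d}$, then $\mathbf E|f(\hat W_N)-f(X^\star)|\le C/N$ for every admissible oracle.*
2. *If $r<r_{\rm d}$, then $p<1$, and $\mathbf E|f(\hat W_N)-f(X^\star)|\le CN^{-p}$ for every admissible oracle. For the uniform oracle and all large $N$,*
$$
\mathbf E\max\{f(\hat W_N)-f(X^\star),0\}\ge cN^{-p}.
$$

The absolute value appears because $\hat W_N$ may be infeasible. The lower bound holds for every $\delta>0$, with exact or variance reduced gradients. The case $p=0$ shows that the rank hypothesis of [3, Theorem 7] is necessary even for the expected absolute objective error to vanish.

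We first relate the error of the sketch to $\tau_r$ in both directions. We use the bound $\mathbf E\|X-\tilde X\|_F^2\le4\|X-[X]_r\|_F^2$ of [14, Theorem 4.3]. It holds in all dimensions, since $X$ may be padded with zeros.

**Lemma 4.** *Let $X\in\Omega$ and $\tau=\tau_r(X)$. Then $\mathbf E\|X-\hat X\|_F^2\le25\tau^2$. Moreover, $\Delta(\hat X)\ge\tau/2$ with probability at least $c$, where $c>0$ depends only on $m$ and $r$.*

*Proof.* Optimality of truncation gives $\|X-\hat X\|_F\le2\|X-\tilde X\|_F+\|X-[X]_r\|_F$, which proves the first claim.

For the second, let $\Pi=I-QQ^T$ and write
$$
\tilde X=QQ^TX+R,\qquad R=Q\,\big((\Phi Q)^\dagger\Phi\Pi\big)(\Pi X).
$$
Since $\|\Pi X\|_F\le\|X-\tilde X\|_F$, Markov's inequality gives $\|\Pi X\|_F\le3\tau$ with probability at least $5/9$. This event depends only on $\Psi$.

Given $\Psi$, the matrices $\Phi Q$ and $\Phi\Pi$ are independent Gaussians. The event $\|(\Phi Q)^\dagger\Phi\Pi\|_F\le1/6$ therefore has positive probability. By rotation invariance, this probability depends only on $m$, $r$ and the number of columns of $Q$.

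On both events $\|R\|_*\le\tau/2$, so
$$
\langle Y,\hat X\rangle\le\|\hat X\|_*=\sum_{i\le r}\sigma_i(\tilde X)\le\sum_{i\le r}\sigma_i(X)+\frac\tau2\le\alpha-\frac\tau2.\qquad∎
$$

The second ingredient identifies the threshold.

**Lemma 5.** *If $r\ge r_{\rm d}$, then $\tau_r\le C\Delta$ on $\Omega$. If $r<r_{\rm d}$, then $\theta\le1/2$ when $\lambda>0$, and $\theta<1/2$ when $\lambda=0$.*

*Proof.* Let $V_1$ be an orthonormal basis of the top right singular space of $Y$, and let $\Pi=I-V_1V_1^T$. Then $I-Y^TY\succeq c\Pi$. For $X\in\Omega$ with singular values $\sigma_i$ and right singular vectors $w_i$,
$$
\Delta(X)\ge\sum_i\sigma_i(1-\|Yw_i\|)\ge\tfrac12\langle I-Y^TY,|X|\rangle\ge\tfrac c2\tau_{r_{\rm d}}(X),
$$
where the last step is (4). This proves the first claim.

Suppose $r<r_{\rm d}$ and $\lambda>0$. Since $\langle Y,X^\star\rangle=\|X^\star\|_*$, we can write $X^\star=YV_1SV_1^T$ with $S\succeq0$. The feasible matrix
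$$
(1-t)X^\star+t\frac\alpha{r_{\rm d}}YV_1V_1^T
$$
has $\Delta=0$, gap $O(t^2)$, and $\tau_r\ge t\alpha/r_{\rm d}$. Thus $\theta\le1/2$.

Suppose $r<r_{\rm d}$ and $\lambda=0$, and assume for contradiction that $\theta\ge1/2$. Then $\tau_r\le C\eta$ on $\Omega$. Lemma 3 gives a constant $C_1$ with $\tau_r(M)\le C_1\eta(W)$ on $\mathcal Z$. By (4), this says
$$
\max_{(W,M)\in\mathcal Z}\ \min_{B,\ \|y\|\le C_1}\ \big(\langle B,M\rangle+\langle\mathcal A^*y,W-X^\star\rangle\big)\le0,
$$
with $B$ constrained as in (4). By the minimax theorem, a single pair $(B,y)$ works for all of $\mathcal Z$. With $Y_0=\mathcal A^*y$, we obtain
$$
v^TBv+u^TY_0v\le\langle Y_0,X^\star\rangle/\alpha\le\|Y_0\|\qquad\text{for all unit }u,v.
$$
Since $B\ne0$, we have $Y_0\ne0$. Taking $(u,v)$ to be any top singular pair of $Y_0$ shows that $Y_0/\|Y_0\|$ is a certificate and that $Bv=0$. But $\operatorname{rank}B\ge n-r$. This certificate therefore has multiplicity at most $r<r_{\rm d}$, a contradiction. ∎

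*Proof of Theorem 2.* Let $e=\|\hat W_N-W_N\|_F$. The identity in (5) gives
$$
|\operatorname{gap}(\hat W_N)|\le2\operatorname{gap}(W_N)+C(e^q+e^2).
$$
The iterate is independent of the test matrices, so Lemma 4 applies conditionally on $W_N$. Using Lemma 1 and $\tau_r\le\alpha$, we get
$$
\mathbf E|\operatorname{gap}(\hat W_N)|\le C/N+C\,\mathbf E\,\tau_r(W_N)^q.\tag{8}
$$

If $r\ge r_{\rm d}$, Lemma 5 and (5) give $\tau_r^q\le C\operatorname{gap}$ on $\Omega$, which proves part 1.

If $r<r_{\rm d}$, Lemma 5 gives $p<1$. The upper bound follows from (7), (8) and Jensen's inequality. For the lower bound, $\theta<1/q$, so Theorem 1 gives $\mathbf E\tau_r(W_N)\ge cN^{-\theta}$ for large $N$. By Lemma 4 and (5),
$$
\mathbf E\max\{\operatorname{gap}(\hat W_N),0\}\ge c\,\mathbf E\,\tau_r(W_N)^q\ge cN^{-q\theta}.\qquad∎
$$

### 3.2 An example

Take $\mathcal A$ to be the identity on $n\times n$ matrices, $b=I+e_1e_1^T$, and $\alpha=1$. The unique solution is $e_1e_1^T$ and the certificate is $I$. The solution has rank one, but $r_{\rm d}=n$. Strong convexity gives $\theta\ge1/2$, so $p=1/2$ for every target rank $r<n$.

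For $n=2$, we can check that the loss requires both the sketch and the approximate oracle. Run Algorithm 1 from $W_0=0$ with exact gradients and an exact oracle. Identify the positive semidefinite matrices of trace one with the unit disk through
$$
x\mapsto\tfrac12\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}.
$$
The first iterate corresponds to $e_1$. At a point $x$, the oracle returns $(e_1-x)/\|e_1-x\|$, or an arbitrary unit vector if $x=e_1$. If $x^{(k)}$ represents $W_k$, then $y_k=\frac{k(k+1)}2(e_1-x^{(k)})$ satisfies
$$
y_k=y_{k-1}+k\,(1-\cos\phi,\,-\sin\phi),
$$
where $\phi\in[-\pi/2,\pi/2]$ is the angle of $y_{k-1}$ whenever $y_{k-1}\ne0$.

If $\|y_{k-1}\|\ge k$, then $\|y_k\|_1\le\|y_{k-1}\|_1$, because $1-\cos\phi\le|\sin\phi|$. Otherwise $\|y_k\|\le3k$. By induction $\|y_N\|_1\le5N$, so $\tau_1(W_N)=O(1/N)$. Together with (8), this gives the following objective errors for $r=1$.

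| | Exact oracle | Uniform oracle |
|---|---|---|
| Iterate $W_N$ | $O(1/N)$ | $O(1/N)$ |
| Output $\hat W_N$ | $O(1/N)$ | $\Theta(N^{-1/2})$ |

Our lower bounds show what the tolerance in step 2 can guarantee. They do not assert that a particular solver, such as the Lanczos method, is slow.

## 4 Theoretical Guarantees for Matrix Completion

We now suppose that the solution is unique and that $r$ equals its rank. In this setting a failure of strict complementarity costs at least a square root, whatever the map $\mathcal A$. The proof is in the appendix.

**Proposition 1.** *If (1) has a unique solution, of rank $r<r_{\rm d}$, then $p\le1/2$.*

Below we factor $X\in\Omega$ as $X=PQ^T$ with $\|P\|_F^2=\|Q\|_F^2=\|X\|_*$, and we abbreviate $\eta(X)$ and $\Delta(X)$ to $\eta$ and $\Delta$.

### 4.1 Rank one solutions

Growth conditions for such problems are usually derived from strict complementarity [7, 16] or from a second order condition [5]. For rank one completion, uniqueness is enough.

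**Theorem 3.** *Suppose $\mathcal A$ samples entries and (1) has a unique solution, of rank one. Take $r=1$. Then either $r_{\rm d}=1$ or $p=1/2$. In both cases, $\operatorname{gap}(X)\ge c\|X-X^\star\|_F^4$ on $\Omega$.*

In particular, the growth hypothesis of [3, Theorem 8] holds automatically for these problems, with exponent $\nu=4$.

*Proof.* Write $X^\star=\alpha uv^T$ with unit vectors $u,v$. Form the bipartite graph whose vertices are the rows with $u_i\ne0$ and the columns with $v_j\ne0$, and whose edges are the observed entries among them. This graph is connected. Otherwise, negating the coordinates of $u$ and $v$ on one component would give a second solution.

Let $p_i,q_j$ be the rows of $P,Q$, and put $\zeta=\eta+\sqrt\Delta$. We have
$$
\|P-YQ\|_F^2\le2\|X\|_*-2\langle Y,X\rangle\le2\Delta.
$$
The certificate is supported on the observed entries and satisfies $Yv=u$. Therefore
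$$
\|p_i\|^2=\sum_jY_{ij}X_{ij}+\langle p_i,(P-YQ)_i\rangle=\alpha u_i^2+O\big(\eta+\|p_i\|\sqrt\Delta\big).\tag{9}
$$
Thus $\|p_i\|^2=\alpha u_i^2+O(\zeta)$, and likewise $\|q_j\|^2=\alpha v_j^2+O(\zeta)$.

On an edge we also have $\langle p_i,q_j\rangle=\alpha u_iv_j+O(\eta)$, so $\|p_i/u_i-q_j/v_j\|^2=O(\zeta)$. By connectivity, there is a vector $a$ with
$$
\|p_i-u_ia\|^2=O(\zeta),\qquad\|q_j-v_ja\|^2=O(\zeta).
$$
By (9), these bounds also hold where $u_i$ or $v_j$ vanishes. Let $\Pi$ project onto $a^\perp$. Since $X-P\Pi Q^T$ has rank at most one,
$$
\tau_1(X)\le\|P\Pi\|_F\|Q\Pi\|_F=O(\zeta)=O\big(\operatorname{gap}(X)^{1/(2q)}\big),
$$
where the last step uses (5). If $r_{\rm d}>1$, this gives $p\ge1/2$, and Proposition 1 gives equality.

For the growth bound, polarization gives $X_{ij}-X^\star_{ij}=O(\zeta)$ when $u_iv_j\ne0$. If $u_i=0$, then (9) gives $\|p_i\|=O(\sqrt\eta+\sqrt\Delta)$, and similarly for columns. Every entry of $X-X^\star$ is therefore $O(\operatorname{gap}(X)^{1/4})$. ∎

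### 4.2 Rank two solutions

Exponentially small error bound exponents for semidefinite systems go back to Sturm [11], and Tanigawa [12] constructed completion problems whose singularity degree grows linearly. The construction below chains together pieces modeled on the ladder frameworks of rigidity theory [1, 2]. We compute its exponent exactly.

**Theorem 4.** *For each $J\ge1$ there is a noiseless completion problem of size $(3J+3)\times(3J+3)$, with observed entries in $\{0,1,2,3,5\}$, whose solution is unique and has rank two, and for which $r=2$ gives $p=3^{-J}$. With the uniform oracle,*
$$
\mathbf Ef(W_N)=O(1/N),\qquad\mathbf Ef(\hat W_N)=\Theta\big(N^{-1/3^J}\big).
$$

For example, the rate is $N^{-1/81}$ on a $15\times15$ problem.

Let $h_\ell=(\ell,1)^T$. Index rows and columns by pairs $(j,\ell)$. Block $j=0$ has labels $\ell\in\{-1,0,1\}$, and each block $j=1,\dots,J$ has labels $\ell\in\{0,1,2\}$. Set
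$$
X^\star_{(j,\ell),(j',\ell')}=h_\ell^Th_{\ell'},\qquad\alpha=\operatorname{tr}X^\star,\qquad b=\mathcal AX^\star .
$$
We observe all entries within each block. For each $j\ge1$ we also observe, in both orders, the three *links*
$$
(0,-1)\sim(j,0),\qquad(0,0)\sim(j,1),\qquad(j-1,1)\sim(j,2).
$$
The next two lemmas show that each block takes a cube root of the error in the preceding one.

**Lemma 6.** *Every $X\in\Omega$ satisfies $\|X-X^\star\|_F=O(\eta^{3^{-J}})$.*

*Proof.* We may assume that $\eta$ is small. Put $\eta_j=\eta^{3^{-j}}$. Since the diagonal is observed,
$$
\|P-Q\|_F^2=2(\|X\|_*-\operatorname{tr}X)=O(\eta).
$$
Let $Z=(P+Q)/2$, with rows $z_{j,\ell}$. Then $ZZ^T=X+O(\sqrt\eta)$, and
$$
ZZ^T=\tfrac12(X+X^T)+\tfrac14(P-Q)(P-Q)^T.
$$
The pattern is symmetric, so $ZZ^T=X^\star+O(\eta)$ on the observed entries.

For each $j$, the linear map sending $h_0,h_1$ to $z_{j,0},z_{j,1}$ is within $O(\eta)$ of an isometry $T_j$, by polar decomposition. The observed entries of block $j$ then give
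$$
T_j^Tz_{j,\ell}=h_\ell+O(\eta),\qquad\|z_{j,\ell}-T_jh_\ell\|^2=O(\eta).\tag{10}
$$
We prove by induction on $j$ that
$$
T_0^Tz_{j,\ell}=h_\ell+O(\eta_j),\qquad\|z_{j,\ell}-T_0h_\ell\|^2=O(\eta_j).\tag{11}
$$
In both (10) and (11), the second estimate follows from the first and $\|z_{j,\ell}\|^2=\|h_\ell\|^2+O(\eta)$. The case $j=0$ is (10).

For $j\ge1$, put $M=T_0^TT_j$, $\beta=\|M-I\|$, and $\zeta=\eta_{j-1}+\sqrt{\beta\eta_{j-1}}$. Note that $\|T_j-T_0\|_F^2=2\operatorname{tr}(I-M)=O(\beta)$.

The vector $z_{j,\ell}=T_jh_\ell+e$ is linked to a vector $T_0h_{\ell-1}+e'$ in an earlier block. By (10) and the induction hypothesis, each of $T_j^Te'$, $T_0^Te$ and $\langle e,e'\rangle$ is $O(\zeta)$. The links therefore imply
$$
h_{\ell-1}^T(M-I)h_\ell=O(\zeta),\qquad\ell=0,1,2.
$$
For a $2\times2$ matrix $K$, the expression $h_{\ell-1}^TKh_\ell$ is a polynomial in $\ell$ of degree at most two. It vanishes at three points exactly when $K$ is a multiple of $\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$. Hence, for some $t$,
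$$
M=\begin{pmatrix}1&-t\\t&1-t\end{pmatrix}+O(\zeta).
$$
The first column of $M$ has norm at most one, so $t^2=O(\zeta)$. Thus $\beta^2=O(\eta_{j-1}+\sqrt{\beta\eta_{j-1}})$, which gives $\beta=O(\eta_j)$. Consequently $T_0^Tz_{j,\ell}=Mh_\ell+T_0^Te=h_\ell+O(\eta_j)$, completing the induction.

By (11), the component of each $z_{j,\ell}$ in the range of $T_0$ is $T_0h_\ell+O(\eta_J)$, and its orthogonal component is $O(\sqrt{\eta_J})$. So $ZZ^T=X^\star+O(\eta_J)$. Since $\sqrt\eta\le\eta_J$, the lemma follows. ∎

**Lemma 7.** *For each $t\in(0,1/4]$ there is $X\in\Omega$ with $\eta(X)\le3t^{3^J}$ and $\tau_2(X)\ge t/4$.*

*Proof.* Let $s(t)=\sqrt{t(1-t)}$, and define vectors in $\mathbf R^3$ by
$$
a_0(t)=\frac{(-2t,\ 1-t,\ 2s(t))}{1+t},\qquad a_1(t)=(1-2t,\ 1,\ 2s(t)),\qquad a_2(t)=2a_1(t)-a_0(t).
$$
They have the same Gram matrix as $h_0,h_1,h_2$. Direct calculation gives
$$
\frac{1+t}4\big(\langle a_1(t'),a_2(t)\rangle-3\big)=(1+2t)s(t)s(t')-t^2-t'(1-2t^2).
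$$
This is negative at $t'=0$. It is nonnegative at $t'=t^3$, because for $t\le1/4$,
$$
(1+2t)^2(1-t)(1-t^3)\ge1+3t-6t^3\ge(1+t)^2.
$$
Starting from $t_J=t$, we can therefore choose $t_{j-1}\in(0,t_j^3]$ with $\langle a_1(t_{j-1}),a_2(t_j)\rangle=3$.

Let $X$ be the Gram matrix of the vectors
$$
z_{0,-1}=(-1,1,0),\quad z_{0,0}=(0,1,0),\quad z_{0,1}=a_1(t_0),\quad z_{j,\ell}=a_\ell(t_j)\ \ (j\ge1).
$$
It is positive semidefinite with trace $\alpha$, so it is feasible. It matches every observation except the symmetric pair $\langle z_{0,-1},z_{0,1}\rangle=2t_0$, whose observed value is $0$. Thus $\eta=2\sqrt2\,t_0\le3t^{3^J}$.

The Gram matrix of $z_{0,-1},z_{0,0},z_{J,0}$ has trace $4$ and determinant $4t(1-t)/(1+t)^2\ge t$. Its least eigenvalue is therefore at least $t/4$, and interlacing gives $\tau_2(X)\ge t/4$. ∎

*Proof of Theorem 4.* Lemma 6 shows that $X^\star$ is the only solution. Here $\lambda=0$ and $\operatorname{gap}=\eta^2/(2d)$, so Lemmas 6 and 7 give $\theta=3^{-J}/2$. The ratio $\tau_2/\eta$ is unbounded on $\Omega$, so $r_{\rm d}>2$ by Lemma 5. Apply Lemma 1 and Theorem 2. ∎

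## Appendix

*Proof of Proposition 1.* Lemma 5 covers $\lambda>0$, so let $\lambda=0$. Take a compact singular value decomposition $X^\star=U\Sigma V^T$, and write $H_\perp=(I-UU^T)H(I-VV^T)$.

Since $r<r_{\rm d}$, the relatively open convex set $\{UV^T+Z:Z=Z_\perp,\ \|Z\|<1\}$ misses $\operatorname{range}\mathcal A^*$. It therefore lies strictly on one side of a hyperplane containing that subspace [10, Theorem 11.2]. This gives $H\in\ker\mathcal A$ with
$$
a:=-\langle UV^T,H\rangle>0,\qquad\|H_\perp\|_*\le a.
$$

Let $X_t=X^\star+tH$ for small $t>0$. The sum of the top $r$ singular values is smooth near $X^\star$, being the sum of an isolated group of eigenvalues of the symmetric dilation [9, Chapter II]. Its gradient at $X^\star$ is $UV^T$, so its value at $X_t$ is $\alpha-at+O(t^2)$.

Since $H-H_\perp$ is tangent to the manifold of rank $r$ matrices,
$$
\tau_r(X_t)\le t\|H_\perp\|_*+O(t^2)\le at+O(t^2).
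$$
Hence $\|X_t\|_*\le\alpha+O(t^2)$. Also $\|X_t\|_*\ge\langle Y,X_t\rangle=\alpha$, which forces $\tau_r(X_t)\ge at-O(t^2)$.

Rescaling $X_t$ to nuclear norm $\alpha$ moves it by $O(t^2)$. The result is feasible, has gap $O(t^4)$, and has $\tau_r\ge at/2$ for small $t$. Thus $\theta\le1/4$ and $p\le1/2$. ∎

## References

1. B. Chen, R. Connelly, and A. Nixon. Universal rigidity of ladders on the line. Preprint, 2022.
2. R. Connelly and S. J. Gortler. Iterative universal rigidity. *Discrete Comput. Geom.*, 53, 2015.
3. L. Ding and M. Udell. Frank-Wolfe style algorithms for large scale optimization. arXiv:1808.05274, 2018.
4. L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.*, 31, 2021.
5. J. Fadili, T. T. A. Nghia, and D. N. Phan. Geometric characterizations for strong minima with applications to nuclear norm minimization problems. arXiv:2308.09224, 2023.
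6. D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644, 2019.
7. D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467, 2019.
8. M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.
9. T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
10. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
11. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10, 2000.
12. S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.*, 27, 2017.
13. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
14. J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 38, 2017.
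15. A. Yurtsever, M. Udell, J. A. Tropp, and V. Cevher. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. In *AISTATS*, 2017.
16. Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.*, 165, 2017.
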